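# The Value of an Adaptive Lifetime: Tight Convex Rates for Global Knowledge Guided SGD on Long Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaGK-SGD guides each worker of Local SGD with the stale average of the other workers' models, for a number of steps called the lifetime. We determine how much this mechanism can achieve on smooth convex problems of unrestricted dimension. We assume $N\ge3$ workers, noise and heterogeneity bounded by the natural gradient scale, a mild cap on step sizes, and a horizon long enough for mini-batch SGD to have linear speedup.

Let $\tau$ be the averaging period and $Q$ the ratio of the transient stage of Local SGD to the horizon. We measure the worst-case error relative to the linear-speedup rate. Attractive guidance gives order $\min\{\sqrt\tau,1+Q^{1/6}\}$, even when its parameters are chosen with hindsight. If the guidance may also repel, the best fixed lifetime gives order $\min\{\sqrt\tau,\sqrt{\ln(2+Q)}+(Q/N^2)^{1/6}\}$. If the lifetime is shared by the workers but may change between rounds, the optimum is of order $\min\{\sqrt\tau,\sqrt{\ln(2+Q)}\}$. All three rates have matching upper and lower bounds. Thus adapting the lifetime can replace a polynomial loss by the square root of a logarithm, but only after the sign of the guidance is reversed.

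## Introduction

Local SGD saves communication by averaging the workers' models only once every $\tau$ steps. Between averages the models drift apart. This creates a long transient stage before the error reaches the linear-speedup rate $1/\sqrt{NT}$.

Ye et al. (2025) proposed AdaGK-SGD to counter drift without extra communication. After each gradient step, a worker moves a fraction $\alpha$ of the way toward the average of the other workers' last uploaded models. This leave-one-out anchor becomes stale, so it is used only during an adaptively chosen lifetime $\mathcal M$. They report a transient stage of $N^3\rho^2\tau^2$ with $1-2/\tau<\rho<1$, compared with $N^3\tau^2$ for Local SGD.

The reported gain vanishes as $\tau$ grows. This might be due to the analysis, the lifetime rule, or the mechanism itself. We therefore ask: *what is the best rate that such guidance can achieve, and how much of it requires an adaptive lifetime?*

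### More Related Works and the Novelty

**Lower Bounds for Local Methods.** The convex rate of Local SGD is known from the upper bound of Koloskova et al. (2020) and the lower bounds of Woodworth, Patel, and Srebro (2020), Glasgow, Yuan, and Ma (2022), and Patel et al. (2024). Patel et al. (2026) refine it under second-order heterogeneity. These lower bounds are the closest earlier work, and we take from them the idea that drift biases the averaged iterate. They treat constant step sizes without guidance. Our bounds cover guidance of either sign and parameters chosen with hindsight. In exchange, we use high dimension and a cap on step sizes.

**Proximal and Extrapolated Methods.** Attraction to a shared model appears in EASGD (Zhang, Choromanska, and LeCun 2015) and FedProx (Li et al. 2020). Charles and Konečný (2021) and Wang (2026) analyze the fixed-point bias of stateless local updates with fixed parameters. A leave-one-out anchor carries state between rounds and falls outside those analyses.

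Repulsion has been used in initialization (Sun, Shen, and Tao 2023) and in the search for flat minima (Dimlioglu and Choromanska 2025). In our setting it imitates a large server step size, which is a known remedy for drift (Karimireddy et al. 2020; Fradin, Richtárik, and Tyurin 2025). We show that the imitation has two unavoidable costs. It inflates the variance logarithmically, and under a fixed lifetime its useful gain is limited to order $N$.

Mini-batch SGD (Dekel et al. 2012) already has linear speedup in our regime. Our upper bounds therefore set no record for unrestricted distributed optimization. They show that our lower bounds for guidance are exact.

### Contributions

Our results hold under Assumptions 1–4, for the policies of Definition 1.

- **Settings.** We show that a negative guidance weight beats the worst-case rate of Local SGD deep in its transient stage, with plain averaging at the server. Alternating the lifetime between $\tau$ and $0$ leaves only a square-root-logarithmic loss.
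- **Limits.** We prove matching lower bounds for fixed lifetimes, adaptive lifetimes, and attractive guidance. Each holds on a single instance, simultaneously for all the policies it covers.
- **Consequences.** For large $\tau$, no covered policy shortens the transient stage by more than a constant factor. Moreover, the dependence on heterogeneity in Theorem 1 of Ye et al. cannot hold for $\alpha\in[0,1]$, under any lifetime rule.

## Preliminaries

Norms are Euclidean. The letters $c$ and $C$ without subscripts denote positive absolute constants that may change between occurrences. The symbols $O$ and $\asymp$ hide only such constants.

### Problem Definition and Assumptions

We minimize $l=\frac1N\sum_i l_i$, where $l_i(w)=\mathbb E\,\mathcal L_i(\xi,w)$ and the dimension is arbitrary. There are $R$ rounds of $\tau\ge2$ steps, and $T=\tau R$.

**Assumption 1** (Convexity and smoothness). *Each $l_i$ is convex and has an $L$-Lipschitz gradient.*

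**Assumption 2** (Noise). *Samples are independent across workers and steps. Stochastic gradients are unbiased and have variance at most $\sigma^2$.*

**Assumption 3** (Heterogeneity). *Some minimizer $w^*$ satisfies $\|w_{\rm init}-w^*\|\le D$ and $\frac1N\sum_i\|\nabla l_i(w^*)\|^2\le h^2$.*

**Assumption 4** (Regime). *We have $N\ge3$, $0<\sigma\le LD$, $0\le h\le LD$, and $T\ge T_1:=N\tau^2L^2D^2/\sigma^2$.*

Define

$$
\varepsilon_0=\frac{\sigma D}{\sqrt{NT}},\qquad
T_0=\frac{N^3\tau^2L^2D^2(\sigma^2+\tau h^2)^2}{\sigma^6},\qquad
Q=\frac{T_0}{T}.
$$

The condition $T\ge T_1$ says that $LD^2/R\le\varepsilon_0$. The time $T_0$ is the transient stage of Local SGD, whose drift term is of order $Q^{1/6}\varepsilon_0$.

## Global Knowledge Guidance of Either Sign

Algorithm 1 restates Equations 7–14 of Ye et al. by rounds. The first anchor is the initial model.

> **Algorithm 1: Guided Local SGD**
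>
> Set $w_i^{-1,\tau}=w_{\rm init}$ for all $i$. In round $r=0,\dots,R-1$, worker $i$ does the following.
>
> 1. Set $w_i^{r,0}=\bar w^r:=\frac1N\sum_j w_j^{r-1,\tau}$ and $\mathcal Z_i^r=\frac1{N-1}\sum_{j\ne i}w_j^{r-1,\tau}$.
> 2. For $t=0,\dots,\tau-1$, compute $g_i^{r,t}=\nabla\mathcal L_i(\xi_i^{r,t},w_i^{r,t})$ and $v=w_i^{r,t}-\eta g_i^{r,t}$. Then set $w_i^{r,t+1}=v+\alpha\mathbf 1_{\{t<\mathcal M\}}(\mathcal Z_i^r-v)$.
>
> Output $\hat w=\frac1{T+1}\big(w_{\rm init}+\sum_r\sum_{t=1}^{\tau}\bar w^{r,t}\big)$, where $\bar w^{r,t}=\frac1N\sum_iw_i^{r,t}$.

### Gain, Total Step and Effective Batch

Suppose the workers share $\eta>0$, $\beta:=1-\alpha>0$ and $\mathcal M$ in a round. Put $B_t=\beta^{\min\{t,\mathcal M\}}$ and

$$
\Gamma=B_\tau,\qquad c_t=\frac{\eta\Gamma}{B_t},\qquad
\gamma=\sum_{t<\tau}c_t,\qquad K=\frac{\gamma^2}{\sum_{t<\tau}c_t^2}.
$$

We call $\Gamma$ the *gain*, $\gamma$ the *total step*, and $K\in[1,\tau]$ the *effective batch*.

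Let $d_i^r=w_i^{r-1,\tau}-\bar w^r$, so that $\mathcal Z_i^r=\bar w^r-d_i^r/(N-1)$. Telescoping $(w_i^{r,t}-\mathcal Z_i^r)/B_t$ gives

$$
u_i^{r,t}:=w_i^{r,t}-\bar w^r=\frac{B_t-1}{N-1}\,d_i^r-\frac{B_t}{\Gamma}\sum_{s<t}c_sg_i^{r,s}.\tag{1}
$$

Since $\sum_id_i^r=0$, the first term disappears on averaging.

Equation 1 explains the results. When $\alpha<0$, early gradients receive large weights although they were computed close to $\bar w^r$. A full lifetime then reduces the weighted squared drift by a factor $\Gamma$, while $K$ falls to about $\tau/(1+\ln\Gamma)$. However, the old disagreement is multiplied by $(\Gamma-1)/(N-1)$, so it accumulates when $\Gamma>N$. A round with lifetime zero discards it.

### Setting $\alpha$ and $\mathcal M$

**Definition 1.** *A policy chooses the parameters of Algorithm 1. It may depend on the problem and on all samples, including future ones.*

- *In $\Pi_{\rm att}$, every worker chooses at every step a step size in $[0,\sqrt{NR}/L]$ and a guidance weight in $[0,1]$. This includes every lifetime rule.*
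- *In $\Pi_{\rm rep}$, each round has its own $\eta>0$, $\alpha\le0$ and $\mathcal M\in\{0,\dots,\tau\}$, shared by all workers, with total step $\gamma\le\sqrt{NR}/L$.*
- *$\Pi_{\rm all}=\Pi_{\rm att}\cup\Pi_{\rm rep}$. Its subclass $\Pi_{\rm fix}$ consists of the policies that use one triple $(\eta,\alpha,\mathcal M)$ for all workers and rounds.*

*The overhead of a class is*

$$
{\rm Ov}(\Pi)=\inf_{\pi\in\Pi}\ \sup\ \frac{\mathbb E\,l(\hat w)-l(w^*)}{\varepsilon_0},
$$

*where the supremum is over problems satisfying Assumptions 1–3.*

The caps exceed the usual step-size scale $1/L$ by a factor $\sqrt{NR}$. Three simple settings, each with constant $\eta$ and $\alpha$, will attain our lower bounds.

- **Setting 1 (steady).** Take $\alpha=1-\Gamma^{1/\tau}$ and $\mathcal M=\tau$, where $1\le\Gamma\le(N+1)/2$. The case $\Gamma=1$ is Local SGD.
- **Setting 2 (alternating).** Take $\alpha=1-\Gamma^{1/\tau}$ for any $\Gamma\ge1$. Use $\mathcal M=\tau$ in even rounds and $\mathcal M=0$ in odd rounds.
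- **Setting 3 (re-averaging).** Take $\alpha=1-1/N$ and $\mathcal M=\tau-1$. This is a synchronous stochastic form of the DAve-RPG iteration of Mishchenko et al. (2018).

## The Convergence Limits of Guided SGD

We state the results here and prove them in the Appendix.

**Theorem 1.** *Under Assumptions 1–4,*

$$
\begin{aligned}
{\rm Ov}(\Pi_{\rm att})&\asymp\min\big\{\sqrt\tau,\ 1+Q^{1/6}\big\},\\
{\rm Ov}(\Pi_{\rm fix})&\asymp\min\big\{\sqrt\tau,\ \sqrt{\ln(2+Q)}+(Q/N^2)^{1/6}\big\},\\
{\rm Ov}(\Pi_{\rm all})&\asymp\min\big\{\sqrt\tau,\ \sqrt{\ln(2+Q)}\big\}.
\end{aligned}
$$

### Lower Bounds

**Theorem 2.** *Suppose Assumption 4 holds. Let $1\le\omega\le\sqrt\tau$ and $G\ge1$ satisfy $G\omega^3\le\sqrt Q$. There are a problem satisfying Assumptions 1–3 and an event of probability at least $1/2$ on which every convex combination $w$ of the points $\bar w^{r,t}$ satisfies*

$$
l(w)-l(w^*)\ge c\,\omega\varepsilon_0.
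$$

*This holds simultaneously for:*

*(a) all policies in $\Pi_{\rm att}$;*

*(b) all policies in $\Pi_{\rm rep}$, provided $G\ge e^{\omega^2}$;*

*(c) all policies in $\Pi_{\rm rep}\cap\Pi_{\rm fix}$, provided $G\ge N$ and $h^2\ge\sigma^2/\tau$.*

### Upper Bounds

**Theorem 3.** *Under Assumptions 1–4, each setting below has a constant step size, depending only on $L,D,\sigma,h,N,\tau,R$ and satisfying $\gamma\le1/(8L)$, that gives the stated overhead.*

| Setting | Overhead |
|---|---|
| 1, with $\Gamma=1$ | $O(1+Q^{1/6})$ |
| 1, with $\Gamma=\min\{1+Q,(N+1)/2\}$ | $O\big(\sqrt{\ln(2+Q)}+(Q/N^2)^{1/6}\big)$ |
| 2, with $\Gamma=1+Q$ | $O\big(\sqrt{\ln(2+Q)}\big)$ |
| 3 | $O(\sqrt\tau)$ |

The first row is the known rate of Local SGD.

### Transient Stage Comparison

**The three classes are separated.** Take $L=D=\sigma=h=1$, $N=\tau$ and $T=\tau^3$. Then $Q\asymp\tau^4$. The optimal overheads of $\Pi_{\rm att}$, $\Pi_{\rm fix}$ and $\Pi_{\rm all}$ are of order

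$$
\tau^{1/2},\qquad\tau^{1/3},\qquad\sqrt{\ln\tau},
$$

respectively. Within $\Pi_{\rm att}$, by contrast, adaptivity gains at most a constant factor. The better of the fixed lifetimes $0$ and $\tau-1$ is already optimal.

**Linear speedup cannot start much earlier.** Suppose a policy in $\Pi_{\rm all}$ has overhead at most $A$, and $\tau\ge CA^2$. Theorem 1 forces $\ln(2+Q)\le CA^2$, and hence $T\ge e^{-CA^2}T_0$. If an overhead of order $\sqrt{\ln(2+Q)}$ is acceptable, a fixed lifetime attains it from $T=T_0/N^2$ onward. An alternating lifetime attains it from $T=T_1$ onward.

**The published convex bound needs a correction.** Theorem 1 of Ye et al. states the error bound

$$
O\Big(\frac{\sigma}{\sqrt{NT}}+\frac{\rho^{1/3}\tau^{1/3}(\sigma^{2/3}+h^{2/3})}{T^{2/3}}+\frac\tau T\Big)
$$

for a step size at most $N/(12L\tau)$. Take $L=D=\sigma=h=1$, $N=3$ and $T=\tau^3$ with $\tau\ge3$. That bound is $O(\tau^{-3/2})$. Here $Q\ge27\tau$, so our Theorem 1 gives worst-case error at least $c\tau^{-4/3}$ for every $\alpha\in[0,1]$ and every lifetime rule. This includes their choice $\alpha=2/(N+2)$. The stated bound therefore cannot hold with a constant independent of $\tau$.

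## Conclusion

Under Assumptions 1–4, we found the optimal convex rates of leave-one-out guidance for three classes of policies. Repulsion can improve on attraction, the anchor limits a fixed lifetime to a useful gain of order $N$, and alternating the lifetime removes that limit. The remaining square-root-logarithmic loss is unavoidable within these classes. We have not treated non-convex objectives, weights $\alpha>1$, policies that mix the two signs, or worker-dependent lifetimes under repulsion.

## Appendix

Replacing $l(w)$ by $l(Dw)/(LD^2)$, we may assume $L=D=1$. Put $H^2=h^2+\sigma^2/\tau\le2$. Then

$$
\varepsilon_0\ge1/R,\qquad H^2/R^2=\sqrt Q\,\varepsilon_0^3.\tag{2}
$$

### A. Proof of Theorem 2

The hard problem has three blocks. The scalar $x$ must travel from $-1$ to $0$. Drift in $y$ pushes $x$ backward. The block $z$ records the noise incurred by relying on few samples.

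#### The Instance

Set

$$
\varepsilon=\omega\varepsilon_0,\qquad\mu=10^{-4}\varepsilon,\qquad\delta=4\sqrt{G\mu},\qquad\chi=H/2.
$$

By (2), we have $G\varepsilon^3\le H^2/R^2$ and $\varepsilon R\ge1$. Hence $\delta\le0.08\chi/(\varepsilon R)$. Using also $\omega\le\sqrt\tau$ and $\sigma\le1$, we obtain

$$
\delta\le\chi/2\le1/2,\qquad R\mu\delta/\chi\le8\cdot10^{-6},\qquad\mu\sqrt{NR}\le10^{-4}.\tag{3}
$$

Let $m=(NT)^2$ and $w=(x,y,z)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$. Define

$$
\Phi(x,y)=\max_{(q,p):\ \|p\|^2\le q\le\delta^2}\big\{qx+\langle p,y\rangle-q^2-\|p\|^2\big\}.
$$

**Lemma 1.** *The function $\Phi$ is convex, nonnegative and $\frac12$-smooth, and $\Phi(0,0)=0$. Its gradient $(q,p)$ satisfies $0\le q\le\delta^2$ and $\|p\|\le\delta$, and $p$ is a multiple of $y$. If $x\ge-5$ and $\|y\|\ge14\delta$, then $q=\delta^2$.*

*Proof.* The function is a maximum of affine functions, one of which is zero, and it clearly vanishes at the origin. Its gradient is the unique maximizer. That maximizer is the projection of $(x,y)/2$ onto the compact convex constraint set, so it is $\frac12$-Lipschitz.

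Slater's condition holds. The optimality conditions give $y=2(1+\theta)p$ for a multiplier $\theta\ge0$. If $q<\delta^2$, they also give $\theta=2q-x$. For $x\ge-5$ this implies $\theta\le6$, and therefore $\|y\|\le14\sqrt q<14\delta$. ∎

Let $\xi$ be uniform on $\{\pm e_1,\dots,\pm e_m\}$. Take $w_{\rm init}=(-1,0,0)$ and

$$
\mathcal L_i(\xi,w)=\frac\mu2\|w\|^2+\Phi(x,y)+\langle b_i(\xi),y\rangle-\frac\sigma2\langle\xi,z\rangle.
$$

We choose $b_i$ according to the dominant source of drift.

- **Case H** ($h^2\ge\sigma^2/\tau$). Let $n_i$ be the unit vector along $e_i-\frac1N\sum_{j\le N}e_j$, and set $b_i=\chi n_i$. Here $\sum_in_i=0$ and $\chi\le h$.
- **Case S** ($h^2<\sigma^2/\tau$). Set $b_i(\xi)=\chi\sqrt\tau\,\xi$. Here $\chi^2\tau\le\sigma^2/2$.

In both cases Assumptions 1–3 hold with $w^*=0$, and $l(w)-l(0)\ge\frac\mu2\|w\|^2$.

By a union bound, the $NT$ samples are orthonormal with probability at least $1/2$. Fix such a sample path and any parameters chosen on it. The rest of the proof is deterministic, which is why hindsight is allowed.

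Put $n_i^r=n_i$ in Case H and $n_i^r=\tau^{-1/2}\sum_t\xi_i^{r,t}$ in Case S. In both cases,

$$
\|n_i^r\|=1,\qquad\langle p+b_i(\xi_i^{r,t}),n_i^r\rangle\ge\chi-\delta\ge\chi/2.\tag{4}
$$

In Case S, Lemma 1 shows that every $y$-component produced before round $r$ lies in the span of earlier samples. It is therefore orthogonal to $n_i^r$.

#### A Linear Certificate

We will assign a number $\nu_i^{r,t}\ge0$ to each sample. Define

$$
U(w)=\frac{2\mu}\sigma\sum_{i,r,t}\nu_i^{r,t}\langle\xi_i^{r,t},z\rangle,\qquad V(w)=1+x-U(w).
$$

Both functions vanish at $w_{\rm init}$. A gradient step with a sample whose number is $\nu$ changes them to

$$
U'=(1-\eta\mu)U+\eta\mu\nu,\qquad V'=(1-\eta\mu)V+\eta(\mu-\mu\nu-q).\tag{5}
$$

It suffices to choose the numbers so that

$$
\sum_{i,r,t}(\nu_i^{r,t})^2\le48NT/\omega^2
\quad\text{and}\quad V(\bar w^{r,t})\le\tfrac12\ \text{ for all }r,t.\tag{6}
$$

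Indeed, the first condition gives $\|\nabla V\|\le2$. Since $V$ is affine and $V(0)=1$, every convex combination of the $\bar w^{r,t}$ then has norm at least $1/4$. Its error is at least $\mu/32$, as required.

#### Attractive Policies: Part (a)

By (3), every step has $\eta\mu\le10^{-4}$. Guidance and averaging are convex combinations, so (5) gives $U\ge0$ throughout.

Put $\kappa=2\mu/\chi$. Define the convex potential $P=V+\kappa\|y\|$ in Case H and $P=V$ in Case S. In Case H, a gradient step gives

$$
\|y'\|\le(1-\eta\mu)\|y\|+\tfrac32\eta\chi,
$$

so $\kappa\|y\|\le3$ throughout. Thus, in both cases,

$$
V\le P\le V+3,\qquad P'\le(1-\eta\mu)P+\eta(4\mu-\mu\nu-q).\tag{7}
$$

Call a query point *inner* if $\|y\|<14\delta$, and *outer* otherwise. A gradient step from an outer point satisfies

$$
P'\le\max\{P,0\}.\tag{8}
$$

To see this, note that $P\le-1$ gives $P'\le-1+5\eta\mu\le0$. If $P>-1$, then $x=V-1+U>-5$. Lemma 1 gives $q=\delta^2\ge4\mu$, and (7) applies.

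For each worker and round, set $\nu=4$ at the last inner query, if there is one. Set all other numbers to zero. Their squares sum to at most $16NR\le16NT/\omega^2$.

Let $A_r=28\kappa\delta r$. We prove by induction that $P(w_i^{r-1,\tau})\le A_r$ for all $i$. This holds for $r=0$. If it holds for $r$, convexity gives $P\le A_r$ at $\bar w^r$ and at every anchor $\mathcal Z_i^r$.

Fix worker $i$ and consider the affine function $\Lambda=V+\kappa\langle y,n_i^r\rangle$. At $\bar w^r$ and $\mathcal Z_i^r$ we have $\Lambda\le P$, by Cauchy–Schwarz in Case H and by orthogonality in Case S. By (4) and (5), each gradient step of this worker gives $\Lambda'\le(1-\eta\mu)\Lambda$. Hence $\Lambda\le A_r$ along its whole trajectory in the round.

At an inner query, therefore, $P\le\Lambda+2\kappa\|y\|\le A_{r+1}$. By (7), the following gradient step gives

$$
P'\le A_{r+1}+\eta\mu(4-\nu).
$$

Together with (8) and the bound at the anchor, this shows that $P\le A_{r+1}+4\cdot10^{-4}$ throughout the round. It also shows that $P\le A_{r+1}$ after the last inner query, where $\nu=4$. If there is no inner query, then $P\le A_r$ throughout. This completes the induction.

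Finally, (3) gives $A_R=56R\mu\delta/\chi<10^{-3}$. Since $V\le P$, condition (6) holds. ∎

#### Repulsive Policies: Parts (b) and (c)

Fix a round. Now $B_t$ is nondecreasing, and $\mu\gamma\le10^{-4}$ by (3). For a scalar sequence $X$, write

$$
(\mathsf SX)^t=\frac{B_t}\Gamma\sum_{s<t}c_sX^s,\qquad\gamma(t)=(\mathsf S1)^t\le\gamma.
$$

If $X\ge0$, then $\mathsf SX$ is nonnegative and nondecreasing.

**Lemma 2.** *If $I$ is nonnegative and nondecreasing, the solution of $X=I-\mu\mathsf SX$ satisfies $I/2\le X\le I$.*

*Proof.* We have $X^0=I^0$. If the claim holds before time $t$, then $0\le\mu(\mathsf SX)^t\le\mu\gamma I^t\le I^t/2$. ∎

The *weight* of a set of steps $t\in\{0,\dots,\tau-1\}$ is the sum of its coefficients $c_t$. The next lemma is the source of the logarithm.

**Lemma 3.** *Suppose $K>12$, and let $\mathcal T=\{t<\tau:\gamma(t)\ge\gamma/16\}$. Either $\mathcal T$ has weight at least $\gamma/4$, or all of the following hold:*

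*(i) $\Gamma\le e^{12\tau/K}$;*

*(ii) for $1\le b\le\Gamma/4$, the steps with $B_t\ge b$ have weight at least $\gamma/(8b)$;*

*(iii) $\mathcal T$ has weight at least $\gamma/(2\Gamma)$.*

*Proof.* Consider the two suffixes

$$
\mathcal T_1=\{t<\tau:B_t\ge\Gamma/4\},\qquad
\mathcal T_2=\Big\{t<\tau:\sum_{s<t}c_s\ge\gamma/4\Big\}.
$$

The shorter one is contained in $\mathcal T$. Since $\max_tc_t\le\gamma/\sqrt K\le\gamma/2$, the set $\mathcal T_2$ has weight at least $\gamma/4$. If $\mathcal T_1$ has weight at least $\gamma/2$, the first alternative holds.

Otherwise, the complement of $\mathcal T_1$ has weight greater than $\gamma/2$. Then $\Gamma>4$ and $\beta>1$. This complement is a prefix of $\{t<\mathcal M\}$, on which $c_t=\eta\Gamma\beta^{-t}$. If its length is $n$, then

$$
K\le4\,\frac{(\sum_{t<n}\beta^{-t})^2}{\sum_{t<n}\beta^{-2t}}
=4\,\frac{1-\beta^{-n}}{1+\beta^{-n}}\cdot\frac{\beta+1}{\beta-1}
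\le4\,\frac{\beta+1}{\beta-1},
\qquad\gamma<\frac{2\eta\Gamma\beta}{\beta-1}.
$$

Because $K>12$, we get $\beta<2$, and then $\beta-1\le12/K$. This proves (i).

Let $t_0$ be the first time with $\beta^{t_0}\ge b$. Then $\beta^{t_0}<2b\le\Gamma/2$, so $t_0<\mathcal M$ and

$$
\sum_{t=t_0}^{\mathcal M-1}c_t=\frac{\eta\beta}{\beta-1}\big(\Gamma\beta^{-t_0}-1\big)
\ge\frac{\eta\beta}{\beta-1}\cdot\frac\Gamma{4b}\ge\frac\gamma{8b}.
$$

This proves (ii). Taking $b=\Gamma/4$ proves (iii), since $\gamma/(2\Gamma)\le\gamma/4$. ∎

**Displacement of the workers.** At each time, all workers have the same $x$ and the same $\|y\|$. Indeed, the $(x,y)$ recursion does not involve $z$, and its parameters are shared. Exchanging workers $i$ and $j$ therefore amounts to an orthogonal map of the $y$-space, under which $\Phi$ is invariant. The map exchanges $e_i,e_j$ in Case H and all pairs $\xi_i^{r,t},\xi_j^{r,t}$ in Case S.

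Put $a^t=-\frac1N\sum_i\langle y_i^{r,t},n_i^r\rangle$, so that $\|y_i^{r,t}\|\ge a^t$. In Case H with $r\ge1$, let $a^-$ be the previous round's value of $a^\tau$. In all other cases let $a^-=0$. Equations (1) and (4) give

$$
a^t=\frac{B_t-1}{N-1}a^-+(\mathsf Sf)^t-\mu(\mathsf Sa)^t
$$

for a sequence $f\ge\chi/2$. Lemma 2 and induction over rounds show that $a^-\ge0$ and

$$
\|y_i^{r,t}\|\ge a^t\ge\frac{B_t-1}{2(N-1)}a^-+\frac\chi4\gamma(t).\tag{9}
$$

Set $k=12\tau/\omega^2\ge12$ and $\gamma_*=896\delta/\chi$. Call a round *large* if $\gamma\ge\gamma_*$. In part (c), also require $r\ge1$.

**Claim.** *In a large round with $K>k$, the queries with $\|y\|\ge14\delta$ have weight at least $\gamma/(8G)$.*

By (9), every step in $\mathcal T$ has $\|y\|\ge\chi\gamma/64\ge14\delta$. So the claim holds under the first alternative of Lemma 3. Assume the second alternative.

- In part (b), statement (i) gives $\Gamma\le e^{\omega^2}\le G$, and (iii) proves the claim.
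- In part (c) with $\Gamma\le4N$, statement (iii) again suffices.
- In part (c) with $\Gamma>4N$, we are in Case H and the previous round had the same total step. Thus (9) gives $a^-\ge\chi\gamma/4$. Every step with $B_t\ge N$ then has $\|y\|\ge\chi\gamma/8\ge14\delta$. Statement (ii) with $b=N$ proves the claim.

**Verification of the certificate.** In rounds with $K\le k$, set $\nu_i^{r,t}=2\gamma c_t/\sum_sc_s^2$ for all workers. In other rounds, set $\nu_i^{r,t}=0$. The squares sum to at most $4kNR=48NT/\omega^2$.

Let $\bar U^t$ and $\bar V^t$ be the values at $\bar w^{r,t}$. Put $I=\mathsf S(\mu\nu+q)$, where $q$ is averaged over workers. Averaging (1) gives

$$
\bar U=\bar U^0+\mu\mathsf S\nu-\mu\mathsf S\bar U,\qquad
\bar V=\bar V^0+\mu\mathsf S1-I-\mu\mathsf S\bar V.
$$

Lemma 2 shows that $\bar U\ge0$ in every round. Applying it separately to the three inputs of the second equation gives

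$$
\bar V^t=\theta_1\bar V^0+\theta_2\mu\gamma(t)-\theta_3I^t,\tag{10}
$$

with time-dependent coefficients $\theta_1,\theta_2,\theta_3\in[\frac12,1]$. In particular, $\bar V^t\le\max\{\bar V^0,0\}+\mu\gamma$ always.

We next show that a large round satisfies $\bar V^\tau\le\max\{\bar V^0,0\}$. If $\bar V^0\le-1$, this follows at once from (10). Otherwise it is enough to prove $I^\tau\ge2\mu\gamma$.

If $K\le k$, then $I^\tau\ge\mu\sum_tc_t\nu^t=2\mu\gamma$. If $K>k$, suppose that $I^\tau<2\mu\gamma\le1$. Then (10) gives $\bar V^t\ge-2$ throughout the round. Every worker thus has $x=\bar V^t-1+\bar U^t\ge-3$. Lemma 1 and the claim now give

$$
I^\tau\ge\delta^2\frac{\gamma}{8G}=2\mu\gamma,
$$

a contradiction.

Consequently, $\max\{V,0\}$ can increase between averages only in rounds that are not large. Allowing for the first round and the current unfinished round, (3) yields

$$
V(\bar w^{r,t})\le R\mu\gamma_*+2\cdot10^{-4}<0.01.
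$$

This proves (6) and completes Theorem 2. ∎

### B. Proof of Theorem 3

For a family of random vectors indexed by workers, write $[\![v]\!]^2=\frac1N\sum_i\mathbb E\|v_i\|^2$. Subtracting the worker average cannot increase this norm. Define

$$
F_r=\mathbb E\,l(\bar w^r)-l(w^*),\qquad
\Delta_r=\mathbb E\|\bar w^r-w^*\|^2,\qquad
E_r=\frac1\gamma\sum_{t<\tau}c_t[\![u^{r,t}]\!]^2.
$$

In Setting 3, we instead define $E_r$ as the larger quantity $\max_{t<\tau}[\![u^{r,t}]\!]^2$.

We use the following standard consequences of convexity and smoothness:

$$
\|\nabla l(w)\|^2\le\frac1N\sum_i\|\nabla l_i(w)-\nabla l_i(w^*)\|^2\le2\big(l(w)-l(w^*)\big),\tag{11}
$$

$$
l(w+v)-l(w^*)\le2\big(l(w)-l(w^*)\big)+\|v\|^2.\tag{12}
$$

The next lemma is a weighted form of the usual perturbed mini-batch argument, as in Karimireddy et al. (2020).

**Lemma 4.** *In any round of Settings 1–3 with $\gamma\le1/8$, and for all $t\le\tau$,*

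$$
\gamma F_r\le\Delta_r-\Delta_{r+1}+2\gamma E_r+\frac{2\gamma^2\sigma^2}{NK},\tag{13}
$$

$$
\mathbb E\,l(\bar w^{r,t})-l(w^*)\le3F_r+E_r+\frac{\gamma\sigma^2}{NK}.\tag{14}
$$

*Proof.* By (1), $\bar w^{r+1}=\bar w^r-A-\Xi$, where $A=\frac1N\sum_{i,t}c_t\nabla l_i(w_i^{r,t})$ and $\Xi$ is a sum of martingale differences. Assumption 2, Jensen's inequality and (11) give

$$
\mathbb E\|\Xi\|^2\le\frac{\gamma^2\sigma^2}{NK},\qquad
\mathbb E\|A\|^2\le2\gamma^2(2F_r+E_r).
$$

Convexity and smoothness give $\langle\nabla l_i(v),w-w^*\rangle\ge l_i(w)-l_i(w^*)-\frac12\|v-w\|^2$. Also $\mathbb E\langle\Xi,\bar w^r-w^*\rangle=0$. Hence

$$
\Delta_{r+1}\le\Delta_r-2\gamma F_r+\gamma E_r+2\mathbb E\|A\|^2+2\mathbb E\|\Xi\|^2,
$$

which implies (13).

The same moment bounds hold for partial sums. Thus (12) gives (14) whenever $B_t\le\Gamma$. The only remaining case is Setting 3 with $t<\tau$. There $\mathbb E\|\bar w^{r,t}-\bar w^r\|^2\le E_r$, and (12) applies directly. ∎

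From now on, $\gamma$, $K$ and $\Gamma$ refer to round $0$. In Settings 1 and 2, put $\lambda=\ln\Gamma$. Then

$$
K\ge\frac\gamma{c_0}=\sum_{t<\tau}e^{-\lambda t/\tau}\ge\tau\int_0^1e^{-\lambda s}\,ds\ge\frac\tau{1+\lambda}.\tag{15}
$$

**Lemma 5.** *If $\gamma\le1/8$, then $\sum_rE_r\le C\gamma^2\big(\sum_rF_r+RW\big)$, where*

$$
W=\begin{cases}
(h^2+\sigma^2/K)/\Gamma&\text{in Setting 1},\\
(1+\lambda)^2(h^2+\sigma^2/K)/\Gamma&\text{in Setting 2},\\
h^2/R+\sigma^2/N&\text{in Setting 3}.
\end{cases}
$$

*Proof.* For Settings 1 and 2, put $J_r=h+\sqrt{2F_r}+\sigma/\sqrt K$. Let

$$
\phi_r=\max_{t\le\tau}\frac{B_\tau}{B_t}[\![u^{r,t}]\!],
$$

using the coefficients of round $r$, and let $\phi_{-1}=0$. Then $[\![d^r]\!]\le\phi_{r-1}$.

In a round with $\mathcal M=\tau$, equations (1) and (11) give

$$
\phi_r\le\frac{\Gamma-1}{N-1}\phi_{r-1}+\gamma(J_r+\phi_r).\tag{16}
$$

In such a round, $\eta\sum_{t<\tau}\beta^t\le\gamma$, so

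$$
E_r\le\frac{\phi_r^2}\gamma\sum_{t<\tau}c_t\frac{B_t^2}{\Gamma^2}
=\frac{\phi_r^2\,\eta}{\gamma\Gamma}\sum_{t<\tau}\beta^t\le\frac{\phi_r^2}\Gamma.\tag{17}
$$

*Setting 1.* Since $(\Gamma-1)/(N-1)\le1/2$, equation (16) gives $\phi_r\le\frac47\phi_{r-1}+\frac87\gamma J_r$. The triangle inequality in $\ell_2$ yields $\sum\phi_r^2\le C\gamma^2\sum J_r^2$. Now apply (17).

*Setting 2.* An odd round has gain $1$, effective batch $\tau\ge K$, and total step $\gamma'=\eta\tau$. Its disagreement term in (1) vanishes. Therefore $\phi_r\le\frac87\gamma'J_r$ and $E_r\le\phi_r^2$.

The AM–GM inequality and the geometric sum formula give

$$
\gamma'\le\gamma/\sqrt\Gamma,\qquad(\Gamma-1)\gamma'=\gamma\tau(1-\beta^{-1})\le\lambda\gamma.
$$

Thus odd rounds have $E_r\le C\gamma^2J_r^2/\Gamma$. By (16), even rounds have $\phi_r\le C\gamma(J_r+\lambda J_{r-1})$, with $J_{-1}=0$. Apply (17), and use $(1+\lambda)^2/\Gamma\le2$ on the terms containing $F_r$.

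*Setting 3.* Here $\eta\le\gamma$. Define $\tilde g_i=g_i-\nabla l_i(w^*)$ and $\tilde d_i^r=d_i^r+\eta\nabla l_i(w^*)$. Each guided step becomes

$$
u_i^{r,t+1}=\frac1N\big(u_i^{r,t}-\eta\tilde g_i^{r,t}-\tilde d_i^r\big).
$$

Because $\sum_i\nabla l_i(w^*)=0$, the family $\tilde d^{r+1}$ is the centered version of $u^{r,\tau-1}-\eta\tilde g^{r,\tau-1}$.

Now put $\phi_r=\sqrt{E_r}$ and $J_r=\sqrt{2F_r}+\sigma$. By (11), $[\![\tilde g^{r,t}]\!]\le J_r+\phi_r$. Consequently,

$$
(N-1-\eta)\phi_r\le[\![\tilde d^r]\!]+\eta J_r.
$$

Using $N\ge3$ and $\eta\le1/8$, we also get

$$
[\![\tilde d^{r+1}]\!]\le(1+\eta)\phi_r+\eta J_r\le\tfrac35[\![\tilde d^r]\!]+\tfrac85\eta J_r.
$$

Since $[\![\tilde d^0]\!]\le\eta h$, these inequalities imply $\sum E_r\le C\eta^2N^{-2}(h^2+\sum J_r^2)$. ∎

We now sum (13) over rounds. In Setting 2, we drop the left-hand sides of odd rounds and bound their $F_r$ by (14) for the preceding round. In all three settings this gives

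$$
\sum_rF_r\le C\Big(\frac1\gamma+\sum_rE_r+\frac{R\gamma\sigma^2}{NK}\Big).
$$

If $\gamma$ is below a small absolute constant $c\le1/8$, Lemma 5 lets us absorb the terms $F_r$ on the right. Equation (14) and convexity then yield

$$
\mathbb E\,l(\hat w)-l(w^*)\le C\Big(\frac1{\gamma R}+\frac{\gamma\sigma^2}{NK}+\gamma^2W\Big).
$$

Neither $K$ nor $W$ depends on $\eta$. Choose $\eta$ so that $\gamma=\min\{c,\sqrt{NK/R}/\sigma,(RW)^{-1/3}\}$. Then

$$
\mathbb E\,l(\hat w)-l(w^*)\le C\Big(\frac1R+\frac\sigma{\sqrt{NKR}}+\Big(\frac W{R^2}\Big)^{1/3}\Big).\tag{18}
$$

For any $K'>0$, weighted AM–GM also gives

$$
\Big(\frac{\sigma^2}{NK'R^2}\Big)^{1/3}\le\frac1R+\frac\sigma{\sqrt{NK'R}}.\tag{19}
$$

It remains to divide (18) by $\varepsilon_0$ and use (2) and (15).

- In Setting 1 with $\Gamma=1$, we have $K=\tau$ and $W=H^2$. The overhead is $O(1+Q^{1/6})$.
- In Setting 1 or 2 with $\Gamma=1+Q$, we have $W\le(1+\lambda)^3H^2/\Gamma$. The overhead is at most $C\big(\sqrt{1+\lambda}+(1+\lambda)e^{-\lambda/6}\big)=O(\sqrt{\ln(2+Q)})$.
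- In Setting 1 with $\Gamma=(N+1)/2\le1+Q$, we have $W\le2h^2/N+2\sigma^2/(NK)$. By (19), the overhead is $O\big(\sqrt{\ln(2+Q)}+(Q/N^2)^{1/6}\big)$.
- In Setting 3, use $K\ge1$, $h\le1$, and (19) with $K'=1$. The overhead is $O(\sqrt\tau)$.

This proves Theorem 3. ∎

### C. Proof of Theorem 1

Setting 3 belongs to all three classes. The first three rows of Theorem 3 belong to $\Pi_{\rm att}$, $\Pi_{\rm fix}$ and $\Pi_{\rm all}$, respectively. This proves the upper bounds.

For the lower bounds, we first show that every overhead is at least a constant. Take the instance of Appendix A with $\omega=1$, and delete $\Phi$ and $b_i$. Set every $\nu=1$. On the event that the samples are orthonormal, (5) becomes $V'=(1-\eta\mu)V$. All other operations are affine combinations, so $V=0$ at every iterate. Thus (6) holds, with no condition on $Q$.

Next apply Theorem 2 three times.

1. If $Q\ge1$, take $G=1$ and $\omega=\min\{\sqrt\tau,Q^{1/6}\}$. Part (a) gives ${\rm Ov}(\Pi_{\rm att})\ge c\omega$.
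2. If $Q\ge e^4$, take $\omega=\min\{\sqrt\tau,\frac12\sqrt{\ln Q}\}$ and $G=e^{\omega^2}$. Then $G\omega^3\le e^{2\omega^2}\le\sqrt Q$. Parts (a) and (b) give ${\rm Ov}(\Pi_{\rm fix})\ge{\rm Ov}(\Pi_{\rm all})\ge c\omega$.
3. If $Q>4N^2$, then $h^2\ge\sigma^2/\tau$, since otherwise $T_0<4N^2T_1\le4N^2T$. Take $G=N$ and $\omega=\min\{\sqrt\tau,(Q/N^2)^{1/6}\}$. Parts (a) and (c) give ${\rm Ov}(\Pi_{\rm fix})\ge c\omega$.

When one of these conditions on $Q$ fails, the corresponding term is bounded by an absolute constant, so the constant lower bound covers it. Taking the largest applicable bound for each class proves Theorem 1. ∎
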